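# On the shape of the guard zone in recursive learning of a class mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** A guard zone may be a ball of any metric, but its theory has been developed for quadratic metrics. We ask whether the shape matters for a smooth, symmetric, log-concave class without outliers. Ellipsoids learn the mean of every such class. For every other norm ball there is such a class on which the estimates tend to infinity with probability one. With a box in $N$ dimensions, they can be made to imitate any vector field in $N-1$ dimensions. Dually, only the elliptical classes are learned by all zones.

**Key words:** Guard zone, stochastic approximation, mean shift, log-concavity, characterisation of ellipsoids.

## 1. Introduction

A learning system can protect itself against doubtful samples by ignoring those which fall far from its current estimate. Rules of this kind were proposed by Chien (1970) and Pal et al. (1980). Pathak and Pal (1986) united them in the Generalized Guard Zones Algorithm (GGA). They define a guard zone as a ball in an arbitrary metric space, and then work only with quadratic metrics. Their later papers study its size (Pal et al., 1988; Pal and Pal, 1990).

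Other shapes arise naturally. Checking each feature against its own tolerance gives a box. If the class and the zone are both symmetric, the accepted samples are unbiased at the true mean, so one might expect the shape to affect only efficiency.

The closest theory is that of mean shift, the batch counterpart of the GGA. With an ellipsoidal window it climbs a smoothed density (Fukunaga and Hostetler, 1975; Cheng, 1995). The convergence theorems of Huang et al. (2018) and Yamasaki and Tanaka (2023) assume radial kernels. Razakarivony and Barrau (2020) allow other distances, but adapt the update to the distance. None of these results covers plain averaging over a box, although this is used in practice (Bradski, 1998).

The present work shows that every shape other than an ellipsoid can lead the estimate away from a single symmetric log-concave class for ever. We also determine the classes for which all shapes are safe, and the dimensions in which bounded estimates can oscillate. Proposition 1 is essentially classical and serves to complete the characterisations. Propositions 2–5 are, to our knowledge, new. The proofs combine stochastic approximation with convex geometry.

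## 2. The guard zone algorithm for an arbitrary norm

Let $X_1,X_2,\ldots$ be independent training samples in $\mathbb R^N$, $N\ge2$, with density $f$, and let $\{a_k\}$ be deterministic gains. We assume the following.

(A1) $f=e^{-g}$, where $g$ is $C^\infty$ and has a positive definite Hessian everywhere.

(A2) $f(\mu+x)=f(\mu-x)$ for all $x$, so that $\mu$ is the mean and the only mode.

(A3) $a_k\le1$ and $c_1k^{-\gamma}\le a_k\le c_2k^{-\gamma}$, where $c_1,c_2>0$ and $\frac12<\gamma\le1$.

A class satisfying (A1) and (A2) is called *regular*. It is *elliptical* if $f$ is a function of $(x-\mu)'A(x-\mu)$ for some positive definite $A$.

**Definition.** A *zone* is a set $K=\{z:\|z\|\le\lambda\}$, where $\|\cdot\|$ is any norm and $\lambda>0$.

The algorithm is $m_1=X_1$ and

$$m_{k+1}=\begin{cases}m_k+a_{k+1}(X_{k+1}-m_k)&\text{if }X_{k+1}\in m_k+K,\\ m_k&\text{otherwise.}\end{cases}\tag{1}$$

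Its acceptance probability and its drift are the smooth functions

$$p(m)=\int_Kf(m+z)\,dz,\qquad F(m)=\int_Kz\,f(m+z)\,dz.\tag{2}$$

With $\mathcal F_k=\sigma(X_1,\ldots,X_k)$ we have

$$m_{k+1}=m_k+a_{k+1}\big(F(m_k)+U_{k+1}\big),\qquad E[U_{k+1}\mid\mathcal F_k]=0,\tag{3}$$

where the $U_k$ are uniformly bounded. The convergence proof of Pathak and Pal (1986) treats acceptance as independent of the sample's value. That replaces $F(m)$ by $p(m)(\mu-m)$, which is incorrect in general, so we do not use their propositions.

We need two indices of shape, both invariant under invertible linear maps. Put

$$S(\xi)=\int_Kz\sin(\xi\cdot z)\,dz,\qquad Q_j(u)=\int_K(u\cdot z)^j\,dz.$$

Let $d(K)+1$ be the largest dimension, over $u\ne0$, of the span of $\{S(tu):t\in\mathbb R\}$. Let $n(K)$ be the least even $n\ge4$ for which $Q_n$ is not a multiple of $Q_2^{n/2}$.

*Special cases*

(1) For a quadratic norm, (1) is the GGA for the mean with a fixed matrix and extent. The gains of Chien (1970) and of Pal et al. (1980) satisfy (A3).

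(2) If $K$ is not an ellipsoid, then $d(K)\ge1$ and $n(K)<\infty$. To see this, choose linear coordinates in which

$$\int_Kzz'\,dz=I.\tag{4}$$

Then $S(tu)/t\to u$ as $t\to0$. Also $S=-\nabla\hat K$, where $\hat K(\xi)=\int_K\cos(\xi\cdot z)\,dz$. If $d(K)=0$, then $\nabla\hat K(\xi)$ is parallel to $\xi$, so $\hat K$ is radial. If $n(K)=\infty$, the power series of $\hat K$ is radial. In either case $K$ is a Euclidean ball, by Fourier uniqueness. This is a form of the classical characterisation of ellipsoids by the centroids of parallel sections (see Meyer and Reisner, 1989).

(3) For a *box*, meaning an invertible linear image of $[-1,1]^N$, we have $d(K)=N-1$. Indeed, for the cube,

$$S_i(tu)=\hat K(tu)\big[(tu_i)^{-1}-\cot(tu_i)\big].$$

If the $u_i$ are positive and distinct, the brackets have distinct first positive poles and are therefore linearly independent.

## 3. Convergence of the algorithm

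We say that $K$ *learns* a class if $m_k\to\mu$ with probability one. The following known results will be used.

**Theorem 1** (Robbins and Siegmund, 1971). *Let $Z_k,\xi_k,\zeta_k$ be nonnegative and adapted, with $E[Z_{k+1}\mid\mathcal F_k]\le Z_k+\xi_k-\zeta_k$. Almost surely on $\{\sum\xi_k<\infty\}$, $Z_k$ has a finite limit and $\sum\zeta_k<\infty$.*

**Theorem 2** (Pemantle, 1990). *Consider (3) with $F$ smooth, $U_k$ uniformly bounded and gains as in (A3). Suppose that $F(x)=0$ and that the Jacobian $DF(x)$ has an eigenvalue with positive real part. Suppose also that $E[(e\cdot U_{k+1})^+\mid\mathcal F_k]\ge c>0$ for all unit vectors $e$ whenever $m_k$ is near $x$. Then $P[m_k\to x]=0$.*

**Theorem 3** (Benaïm and Hirsch; see Benaïm, 1999, Sections 4–6). *Let $b$ be a bounded smooth vector field on $\mathbb R^2$ with negative divergence. Let $x_{k+1}=x_k+\gamma_kb(x_k)+e_k$ be a bounded sequence, where $0<\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\sum e_k$ converges. Then its limit points form a connected set of zeros of $b$.*

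We shall prove the following.

**Proposition 1.** *An ellipsoid learns every regular class. A regular elliptical class is learned by every zone.*

**Proposition 2.** *If $K$ is not an ellipsoid, there is a regular class for which $|m_k|\to\infty$ with probability one.*

**Proposition 3.** *Let $1\le d\le d(K)$ and $\eta>0$. Let $\theta$ be a smooth, odd, compactly supported vector field on $\mathbb R^d$. There are a regular class, a linear surjection $\Pi:\mathbb R^N\to\mathbb R^d$ and a constant $\kappa>0$ with the following property. Put $\gamma_k=\kappa a_{k+1}f(m_k)$. Almost surely, $\sum\gamma_k=\infty$ and*

$$\big|E[\Pi m_{k+1}-\Pi m_k\mid\mathcal F_k]-\gamma_k\theta(\Pi m_k)\big|\le\eta\gamma_k\quad\text{for all large }k.$$

Any smooth field on a closed ball avoiding the origin extends to such a $\theta$. For a box, the mean motion in $N-1$ coordinates is thus arbitrary up to the error $\eta$. This resembles Smale's (1976) theorem on competing species.

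**Proposition 4.** (a) *For every regular class which is not elliptical, there is a box for which $P[m_k\to\mu]=0$.*

(b) *Let $K$ be a zone other than an ellipsoid, and let $n=n(K)$. Let $f_j$ be the Taylor term of degree $j$ of a regular density at $\mu$. Unless $f_n$ is a multiple of $f_2^{n/2}$, some invertible linear image of $K$ gives $P[m_k\to\mu]=0$.*

Thus every non-ellipsoidal shape, suitably stretched, fails on a generic class. We do not know whether (b) extends to all non-elliptical classes.

**Proposition 5.** (a) *If $N\ge3$ and $K$ is not an ellipsoid, there is a regular class for which, with probability one, $\{m_k\}$ is bounded and does not converge.*

(b) *If $N=2$, then for every zone and every regular class, $\{m_k\}$ converges almost surely on the event that it is bounded.*

### Proofs of Propositions

We begin with some observations common to the proofs. The recursion commutes with affine changes of coordinates, so we take $\mu=0$. Then $F$ is odd. Write $R=\max_K|z|$.

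The martingale $\sum a_kU_k$ is bounded in $L^2$ and so converges almost surely. Hence any limit of $\{m_k\}$ is a zero of $F$. Moreover,

$$\sum a_{k+1}p(m_k)=\infty\quad\text{almost surely.}\tag{5}$$

Indeed, $E[|m_{k+1}-m_k|\mid\mathcal F_k]\le Ra_{k+1}p(m_k)$. Where the sum is finite, Theorem 1 shows that the path has finite length. Then $p(m_k)$ has a positive limit, contradicting $\sum a_k=\infty$.

Call the mean *unstable* if $DF(0)$ has an eigenvalue with positive real part. For unit $e$,

$$E[(e\cdot U_{k+1})^+\mid\mathcal F_k]\ge\int_K(e\cdot z)^+f(m_k+z)\,dz-|F(m_k)|,$$

which is uniformly positive for $m_k$ near $0$. By Theorem 2, an unstable mean has $P[m_k\to0]=0$.

Our examples have the form $f\propto e^{-\varepsilon\phi}$, with $\phi$ even and $0<\varepsilon\le1$. Put

$$G(m)=\frac{F(m)}{\varepsilon f(m)},\qquad\Phi(m)=\int_Kz\,\phi(m+z)\,dz,\qquad\Delta=\phi(m+z)-\phi(m).$$

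Then $G+\Phi=\varepsilon^{-1}\int_Kz(e^{-\varepsilon\Delta}-1+\varepsilon\Delta)\,dz$, which vanishes at $m=0$. Let $D$ be a convex neighbourhood of $0$ such that $\nabla\phi$ is bounded on $D+K$. Then $\Delta$ and $\nabla_m\Delta$ are bounded, so on $D$

$$|G+\Phi|\le C\varepsilon\min(1,|m|),\qquad\|DG+D\Phi\|\le C\varepsilon.\tag{6}$$

Here $C$ depends only on $K$ and the bound on $\nabla\phi$.

**Lemma 1.** *Let $D$ be closed and convex. Let $W\ge0$ have a Lipschitz gradient on $D+K$, and let $\nabla W\cdot F\le0$ on $D$. Almost surely on the event that $m_k\in D$ for all large $k$, the sequence $W(m_k)$ converges, $\sum a_{k+1}|\nabla W\cdot F|(m_k)<\infty$, and $\nabla W\cdot F$ vanishes at every limit point of $\{m_k\}$.*

*Proof.* For $m_k\in D$, Taylor's formula gives

$$E[W(m_{k+1})\mid\mathcal F_k]\le W(m_k)+a_{k+1}(\nabla W\cdot F)(m_k)+Ca_{k+1}^2.$$

For each $j$, apply Theorem 1 to the sequence started at time $j$ and stopped on leaving $D$. This gives the first two claims.

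If the third failed at a limit point $x$, some ball $B$ centred at $x$ would satisfy $\sum a_{k+1}1\{m_k\in B\}<\infty$. Since $\sum a_k=\infty$, the sequence would pass infinitely often from the concentric ball of half the radius to the outside of $B$. Steps have length at most $Ra_{k+1}$, so each passage adds at least a fixed positive amount to the sum. This is a contradiction. ∎

**Lemma 2.** *Assume (4) and put $L=2R\operatorname{vol}K$. On $K$, let $\omega$ be even with $\frac12\le\omega\le1$, and let $|r(z)|\le\rho$. If $|q|>2L\rho$, then*

$$\int_K(q\cdot z)e^{-q\cdot z-r(z)}\omega(z)\,dz\le-\frac{|q|}{4R}\big(e^{|q|/L-\rho}-e^\rho\big)<0.$$

*Proof.* Let $d\nu=(q\cdot z)^+\omega\,dz$ on $K$. By symmetry, the integral is at most $e^\rho\nu(K)-e^{-\rho}\int e^{q\cdot z}d\nu$. By (4), $\int q\cdot z\,d\nu\ge|q|^2/4$. Also $|q|/(4R)\le\nu(K)\le L|q|/4$. Jensen's inequality now gives $\int e^{q\cdot z}d\nu\ge\nu(K)e^{|q|/L}$, and the bound follows. ∎

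**Proof of Proposition 1.** By Lemma 1 with $W=|m|^2$, it suffices to find coordinates in which $m\cdot F(m)<0$ for all $m\ne0$.

For an elliptical class, make $f$ a strictly decreasing function of $|x|$. Then

$$m\cdot F(m)=\tfrac12\int_K(m\cdot z)[f(m+z)-f(m-z)]\,dz<0.$$

For an ellipsoid, make $K$ the unit ball. Integration by parts gives the mean shift identity $F=\nabla V$, where

$$V(m)=\tfrac12\int_K(1-|z|^2)f(m+z)\,dz.$$

Fix $m\ne0$ and consider $g(x)-\log(1-|x-tm|^2)$ on the bounded convex set $\{(x,t):|t|<2,\ |x-tm|<1\}$. Its second derivative in the direction $(\xi,\tau)$ is at least $\alpha|\xi|^2+2|\xi-\tau m|^2\ge2\beta\tau^2$, for some $\alpha,\beta>0$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $e^{\beta t^2}V(tm)$ is log-concave on $(-2,2)$. It is even, so its derivative at $t=1$ is nonpositive. Thus $m\cdot F(m)\le-2\beta V(m)<0$. ∎

**Proof of Propositions 2 and 3.** We build a class shaped like a long ridge with a slightly skew cross-section. The zone converts this skewness into motion along the ridge.

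*The class.* Assume (4), let $1\le d\le d(K)$, and let $u$ attain $d(K)$. The span of the vectors $S(tu)$ contains $u$. Choose a $d$-dimensional subspace $\mathcal E$ of this span orthogonal to $u$, and identify it with $\mathbb R^d$. Choose $t_1,\ldots,t_d$ so that the orthogonal projections $v_i$ of $S(t_iu)$ on $\mathcal E$ form a basis. Write $m=(y,w)$ and $z=(z_1,z_2)$ in $\mathcal E\times\mathcal E^\perp$.

For Proposition 3, use the given $\theta$. For Proposition 2, take $d=1$ and $\theta=\tanh$. Write $\theta=\sum\theta_iv_i$ and $\Lambda(Y)=(1+|Y|^2)^{1/2}$. In both cases the $\theta_i$ are odd and bounded, and their first two derivatives are $O(\Lambda^{-3})$. Define

$$\phi(y,w)=\tfrac12|w|^2+\Lambda(\delta^2y)-\delta\sum_i\theta_i(\delta^2y)\sin(t_iu\cdot w),\qquad\varepsilon=\delta^4.\tag{7}$$

Below, $\delta>0$ is sufficiently small, and the constants $C$, $C_1$ and those in $O(\cdot)$ do not depend on it.

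The function $\phi$ is even and grows at least linearly. In the variables $(Y,w)$, with $Y=\delta^2y$, its second derivative in a direction $(\alpha,\beta)\ne0$ is at least

$$\Lambda^{-3}|\alpha|^2+|\beta|^2-C\delta\big(\Lambda^{-3}|\alpha|^2+\Lambda^{-3}|\alpha||\beta|+|\beta|^2\big)>0.$$

So $f\propto e^{-\varepsilon\phi}$ is regular.

*The estimates settle on the ridge.* We have

$$\Delta=w\cdot z_2+\tfrac12|z_2|^2+r(m,z),\qquad|r|\le C_1\delta.\tag{8}$$

Put $r_0=2LC_1\delta$. Apply Lemma 2 with $q=\varepsilon(0,w)$, $\omega=e^{-\varepsilon|z_2|^2/2}$ and $\rho=\varepsilon C_1\delta$. It gives

$$(0,w)\cdot F(m)\le-f(m)h(|w|)\quad\text{for }|w|>r_0,$$

where $h$ is continuous and positive on $(r_0,\infty)$. Lemma 1 therefore applies on $\mathbb R^N$ to $W_1=((|w|-r_0)^+)^2$.

Thus $W_1(m_k)$ converges and $\{w_k\}$ is bounded. By (8), $p(m_k)/f(m_k)$ is bounded, so (5) gives $\sum a_{k+1}f(m_k)=\infty$. If the limit of $W_1(m_k)$ were positive, the series in Lemma 1 would diverge. Hence, almost surely, $m_k$ lies for all large $k$ in the tube

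$$D=\{(y,w):|w|\le2r_0\}.$$

*The drift in the tube.* Let $\sigma=\min(1,\delta^2|y|)$. In $\phi(m+z)$, replace the argument $\delta^2(y+z_1)$ of $\Lambda$ and of the $\theta_i$ by $\delta^2y$. The resulting error $e(m,z)$ satisfies

$$|e|+|\nabla_we|\le C\delta^2,\qquad|\nabla_ye|\le C\delta^4,$$

and $e(0,\cdot)$ is even. Therefore $|\int_Kze\,dz|\le C\delta^2(\sigma+|w|)$. By (4) and symmetry, the remaining terms contribute

$$(0,w)-\delta\sum_i\theta_i(\delta^2y)\cos(t_iu\cdot w)S(t_iu)$$

to $\Phi$. On $D$, the cosines are $1+O(\delta^2)$ and $\theta_i(\delta^2y)=O(\sigma)$. Also $\nabla\phi$ is bounded on $D+K$ uniformly in $\delta$, and $\varepsilon\min(1,|m|)\le\delta^2(\sigma+|w|)$. So by (6), the two components of $G$ satisfy, on $D$,

$$G_1=\delta\theta(\delta^2y)+O\big(\delta^2(\sigma+|w|)\big),\qquad G_2=-w+O(\delta\sigma+\delta^2|w|).\tag{9}$$

With $\Pi m=\delta^2y$, this gives $\Pi F(m)=\delta^7f(m)[\theta(\Pi m)+O(\delta)]$ on $D$. Proposition 3 follows with $\kappa=\delta^7$.

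*Escape.* Now let $\theta=\tanh$ and $Z=y^2-|w|^2$. Note that $|\tanh(\delta^2y)|\ge\frac34\sigma$. If $\sigma<1$, then $|y|=\sigma/\delta^2$, and (9) gives

$$\tfrac12\nabla Z\cdot G\ge\Big(\frac{3}{4\delta}-C\Big)\sigma^2-C\sigma|w|+(1-C\delta^2)|w|^2\ge\frac{\sigma^2}{2\delta}+\frac{|w|^2}{2}.\tag{10}$$

If $\sigma=1$, then $yG_1\ge1/(2\delta)$ and $|w\cdot G_2|\le C\delta^2$. Hence $\nabla Z\cdot F>0$ on $D\setminus\{0\}$.

The function $e^{-Z}$ has bounded second derivatives on $D+K$. By Lemma 1, the only possible limit point of $\{m_k\}$ is $0$. Since the steps tend to zero, either $m_k\to0$ or $|m_k|\to\infty$.

Let $A=DG(0)$. Linearising (10) gives $\nabla Z(m)\cdot Am\ge c|m|^2\ge cZ(m)$ for some $c>0$. Thus $Z(e^{tA}m)\ge e^{ct}Z(m)$ for $t\ge0$. Taking $Z(m)>0$ shows that $A$ has an eigenvalue with positive real part. The mean is unstable, and Proposition 2 follows. ∎

**Proof of Proposition 4.** For any $N\times N$ matrix $T$, let

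$$M(T)=-\int_Kz\,\nabla f(Tz)'\,dz.$$

If $T$ is invertible, the zone $TK$ has $DF(0)=-|\det T|\,TM(T)$. Invertible matrices are dense and eigenvalues vary continuously. So it suffices to find any $T$ for which $TM(T)$ has a negative eigenvalue.

If $T=AB'$, with $A$ and $B$ of size $N\times2$, the nonzero eigenvalues of $TM(T)$ are those of $B'M(T)A$. It is therefore enough to arrange that

$$\det\big(B'M(AB')A\big)<0.\tag{11}$$

(a) Let $K=[-1,1]^N$, let $B$ consist of the first two coordinate vectors, and let $A=[a,\tau c]$ with $a\ne0$. Put

$$P(a)=-\int_{-1}^1s\nabla f(sa)\,ds,\qquad H_a=-\int_{-1}^1\nabla^2f(sa)\,ds.$$

As $\tau\to0$, writing $P=P(a)$,

$$B'M(AB')A=2^{N-1}\begin{pmatrix}a\cdot P+O(\tau)&\tau\,c\cdot P+O(\tau^2)\\ \frac\tau3a'H_ac+O(\tau^2)&\frac{\tau^2}3c'H_ac+O(\tau^3)\end{pmatrix}.$$

Suppose that (11) never holds. Then, for each $a\ne0$, the quadratic form

$$c\mapsto(a\cdot P)\,c'H_ac-(c\cdot P)\,a'H_ac$$

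is nonnegative. It vanishes at $c=a$, so its gradient vanishes there:

$$(a\cdot P)H_aa=(a'H_aa)P.$$

Now $H_aa=-2\nabla f(a)$. Also $a\cdot P>0$, because $x\cdot\nabla f(x)<0$ for $x\ne0$. Hence $\nabla f(a)$ is parallel to $P(a)$ for every $a\ne0$.

Fix $a$, and for $t>0$ put

$$Y(t)=\int_0^ts\nabla f(sa)\,ds=-\tfrac12t^2P(ta).$$

This vector is nonzero, and its derivative $t\nabla f(ta)$ is parallel to it. Its direction is therefore constant, and $\nabla f(ta)$ stays on one line through $0$. Dividing by $t$ and letting $t\to0$ shows that $\nabla^2f(0)a$ spans this line.

Thus $\nabla f(a)$ is always parallel to $\nabla^2f(0)a$. So $f$ is constant on each of the connected surfaces $-a'\nabla^2f(0)a=\text{const}$, and the class is elliptical.

(b) Since all linear images of $K$ are allowed, we may normalise $K$ and $f$ separately. Assume (4) and $f_2(x)=-\kappa|x|^2/2$, with $\kappa>0$. Neither $Q_n$ nor $f_n$ is radial. Hence there are orthonormal pairs $u,\bar u$ and $a,c$ with

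$$\bar u\cdot\nabla Q_n(u)\ne0,\qquad c\cdot\nabla f_n(a)\ne0.$$

Taylor's formula gives

$$M(tau')=-\sum_{j=2,4,\ldots,n}\frac{t^{j-1}}{j}\nabla Q_j(u)\nabla f_j(a)'+O(t^{n+1}).$$

For even $j<n$, the vector $\nabla Q_j(u)$ is parallel to $u$. So, for some $\kappa_1\ne0$,

$$[u,\bar u]'M(tau')[a,c]=\begin{pmatrix}\kappa t+O(t^3)&O(t^3)\\O(t^{n-1})&\kappa_1t^{n-1}+O(t^{n+1})\end{pmatrix}.$$

Fix a small $t>0$ for which this matrix is nonsingular. Then (11) holds for $B=[u,\bar u]$ and $A=[ta,\tau c]$, with $\tau$ small and of the appropriate sign. ∎

**Proof of Proposition 5.** (a) Assume (4) and let $n=n(K)$. Choose a unit vector $u$ such that $v=\nabla Q_n(u)$ is not parallel to $u$. Take $H$ from Lemma 3 below, and consider the regular class

$$f\propto e^{-\varepsilon\phi},\qquad\phi(x)=\tfrac12x'Hx+(u\cdot x)^n.$$

For odd $j<n-1$, the form $Q_{j+1}$ is radial, so $\int_Kz(u\cdot z)^jdz=Q_{j+1}(u)u$. With $s=u\cdot m$, the binomial formula gives

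$$\Phi(m)=Hm+sv+\pi(s)u,$$

where $\pi$ is an odd polynomial with nonnegative coefficients and no linear term. If $\Phi(m)=0$, multiplication by $u'H^{-1}$ gives

$$(1+u'H^{-1}v)s+(u'H^{-1}u)\pi(s)=0.$$

Hence $s=0$, and then $m=0$. Moreover, $D\Phi(0)=H+vu'$ is nonsingular and has an eigenvalue with negative real part.

Next consider large $m$. Pairing $\nabla\phi(m)=Hm+ns^{n-1}u$ with $m$ and with $H^{-1}u$ gives $|\nabla\phi(m)|\ge c(|m|+|s|^{n-1})$. On the other hand,

$$\sup_{z\in K}|\Delta-\nabla\phi(m)\cdot z|\le C(1+|s|^{n-2})=o(|\nabla\phi(m)|)\quad\text{as }|m|\to\infty.$$

Lemma 2, with $q=\varepsilon\nabla\phi(m)$ and $\omega=1$, shows that $\nabla\phi\cdot F<0$ outside a compact set $D=\{\phi\le c_0\}$. Here $c_0\ge1$ does not depend on $\varepsilon$.

On $D$ we have $|\Phi(m)|\ge c|m|$. By (6), for small $\varepsilon$ the origin is the only zero of $F$, and it is unstable. So almost surely $\{m_k\}$ does not converge.

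Finally, where $\phi\ge1$ we have $|\nabla\phi|\le C\phi^{1-1/n}$ and $\|\nabla^2\phi\|\le C\phi^{1-2/n}$. Thus $W=((\phi^{1/n}-c_0^{1/n})^+)^2$ has a Lipschitz gradient on $\mathbb R^N$. By Lemma 1, $W(m_k)$ converges, so $\{m_k\}$ is bounded.

(b) Let $b=F/p$, so that $|b|\le R$. Let $z,\tilde z$ be independent, with density $f(m+\cdot)/p(m)$ on $K$. Differentiation under the integral and strict convexity of $g$ give

$$\operatorname{div}b(m)=-\tfrac12E\big[(z-\tilde z)\cdot(\nabla g(m+z)-\nabla g(m+\tilde z))\big]<0.\tag{12}$$

By (5) and Theorem 3, the limit set $\mathcal L$ of a bounded path is almost surely a compact connected set of zeros of $F$. It remains to show that it is a single point.

Call a closed disc $B$ with rational centre and radius *good* if there is a smooth, compactly supported function $J$ which satisfies $\nabla J\cdot F=0$ on $B$ and is injective on the zeros of $F$ in $B$. Fix one $J$ for each good disc. The series

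$$\sum_k1\{m_k\in B\}\,[J(m_{k+1})-J(m_k)]\tag{13}$$

is an $L^2$-bounded martingale plus terms of order $a_{k+1}^2$. Almost surely it converges for all good discs at once.

Suppose that $\mathcal L$ has more than one point. By (12), $\operatorname{tr}DF<0$ on $\mathcal L$. So near any of its points, $\mathcal L$ lies on a smooth arc $\Gamma=\{F_i=0\}$ with $\nabla F_i\ne0$. Being compact and connected, $\mathcal L$ contains a subarc of $\Gamma$. Let $x$ be an interior point of this subarc.

Near $x$, the field $F$ vanishes on $\Gamma$, so $F=F_iY$ for a smooth field $Y$. Since $\nabla F_i\cdot Y=\operatorname{tr}DF\ne0$ at $x$, the field $Y$ is transversal to $\Gamma$. Extending a coordinate on $\Gamma$ so that it is constant along the orbits of $Y$ gives a function $J$ as above. Hence $x$ is interior to a good disc $B$ which does not contain $\mathcal L$.

Take $k_j\to\infty$ with $m_{k_j}\to x$, and let $l_j$ be the next exit time from $B$. Convergence of (13) gives $J(m_{l_j})-J(m_{k_j})\to0$. The points $m_{l_j}$ accumulate at some $x^*\in\mathcal L\cap\partial B$, so $J(x^*)=J(x)$. This contradicts injectivity. ∎

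**Lemma 3.** *Let $N\ge3$ and let $u,v$ be linearly independent. There is a symmetric positive definite $H$ such that $1+u'H^{-1}v>0$ and $H+vu'$ has an eigenvalue with negative real part.*

*Proof.* The quadratic form $e\mapsto(e\cdot u)(e\cdot v)$ has a positive, a negative and a zero eigenvalue. Let $e_2$ be a unit eigenvector for the negative one. Choose a unit vector $e_1\perp e_2$ near the kernel, at which the form is small and positive. Complete these to an orthonormal basis and put $r_i=(e_i\cdot u)(e_i\cdot v)$. Then $r_1>0>r_1+r_2$.

Fix $0<h<-(r_1+r_2)$. In this basis let $H=\operatorname{Diag}(\tau,h,\tau^{-1},\ldots,\tau^{-1})$, with $\tau>0$. We have

$$\det(sI+H+vu')=\det(sI+H)\,\chi(s),\qquad\chi(s)=1+\sum_i\frac{r_i}{s+H_{ii}}.$$

As $\tau\to0$, the function $\chi$ converges locally uniformly on $\operatorname{Re}s>0$ to

$$\frac{s^2+(h+r_1+r_2)s+r_1h}{s(s+h)}.$$

Both zeros of the numerator have positive real part. By Hurwitz's theorem, for small $\tau$ the function $\chi$ has a zero $s$ in that half-plane, and $-s$ is an eigenvalue of $H+vu'$. Finally, $1+u'H^{-1}v=r_1/\tau+O(1)>0$ for small $\tau$. ∎

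## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 1–68.

Bradski, G.R. (1998). Computer vision face tracking for use in a perceptual user interface. *Intel Technology Journal*, Q2.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Machine Intell.* 17, 790–799.

Chien, Y.T. (1970). The threshold effect of a nonlinear learning algorithm for pattern recognition. *Information Sciences* 2, 351–358.

Fukunaga, K. and L.D. Hostetler (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 32–40.

Huang, K., X. Fu and N.D. Sidiropoulos (2018). On convergence of Epanechnikov mean shift. *Proc. AAAI*; arXiv:1711.07441.

Meyer, M. and S. Reisner (1989). Characterizations of ellipsoids by section-centroid location. *Geom. Dedicata* 31, 345–355.

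Pal (Pathak), A. and S.K. Pal (1990). Generalized guard-zone algorithm (GGA) for learning: automatic selection of threshold. *Pattern Recognition* 23, 325–335.

Pal, S.K., A.K. Datta and D. Dutta Majumder (1980). A self-supervised vowel recognition system. *Pattern Recognition* 12, 27–34.

Pal, S.K., A. Pathak and C. Basu (1988). Dynamic guard zone for self-supervised learning. *Pattern Recognition Letters* 7, 135–144.

Pathak, A. and S.K. Pal (1986). A generalised learning algorithm based on guard zones. *Pattern Recognition Letters* 4, 63–69.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 698–712.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Razakarivony, S. and A. Barrau (2020). Generalized mean shift with triangular kernel profile. arXiv:2001.02165.

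Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In: J.S. Rustagi, Ed., *Optimizing Methods in Statistics*. Academic Press, New York, 233–257.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* 3, 5–7.

Yamasaki, R. and T. Tanaka (2023). Convergence analysis of mean shift. arXiv:2305.08463.
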